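# A Nearest-Point Proof of the Radius of Robust Feasibility Formula for SOS-Convex Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Goberna, Jeyakumar, Li and Linh showed that a sum-of-squares program gives the radius of robust feasibility of a feasible finite system of SOS-convex polynomial inequalities whose affine data vary in Euclidean balls. This note gives a short, self-contained proof of their formula under the same hypotheses. The proof uses the Cauchy–Schwarz inequality and the point of least norm in a closed convex set, and it constructs robust feasible points explicitly. Their upper bound for convex polynomial constraints with non-affine uncertainty also receives a direct proof.

**Keywords.** Robust feasibility. SOS-convex polynomials. Sums of squares. Minimum norm duality.

## 1 Introduction

A robust feasible point must satisfy the constraints for all data in a prescribed uncertainty set. As that set grows, such points eventually disappear, and the radius of robust feasibility is the threshold at which this happens.

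For linear constraints under ball uncertainty, the radius is the distance from the origin to a convex set [8], which was introduced in [3] to measure the distance to ill-posedness. Goberna, Jeyakumar, Li and Linh [7] extended this result to polynomial constraints. Their main theorem [7, Theorem 3.1] is an exact sum-of-squares formula for SOS-convex constraints under affine ball uncertainty. Later work treats other uncertainty sets [4, 11], conic constraints [6, 16] and integer variables [12]; see the survey [9].

The proof in [7] starts from a dual consistency criterion for infinite convex systems [5]. A separation lemma removes a closure from that criterion, and conjugate calculus and Carathéodory's theorem then give a distance formula. Finally, a Frank–Wolfe type theorem for convex polynomials [2] converts the distance into a sum-of-squares program. The linear and conic arguments in [8, 6] also rely on a consistency criterion and a closure-removal lemma. Our comparison is with these three proofs, as the full texts of [4, 9, 11, 16] were not available to us.

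The proof given here uses none of these tools. We work directly with the feasible set of the sum-of-squares program. By the definition of SOS-convexity, this set contains the coefficient vectors of all tangent planes of the constraint functions. Its point of least norm, $(w^*,r^*)$, then gives both halves of the formula. The Cauchy–Schwarz inequality bounds the radius from above, and the point $-w^*/r^*$ attains the bound. A small perturbation covers the case $r^*=0$.

The ingredients are classical. Obtaining a best separating direction from a nearest point is minimum norm duality [13]. Linearizing a convex system by its affine minorants is standard (see [5]), and fractional programming was used to compute the radius of linear problems in [12]. The sum-of-squares Taylor remainder comes from [10, 1], and the closedness of the cone of sums of squares of bounded degree goes back to Robinson [14]. Theorems 2.1 and 3.1 below are those of [7]; our contribution is the shorter route to them.

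Section 2 defines the radius and proves the general upper bound. Section 3 proves the main theorem and uses only the definition of the radius from Section 2.

**Notations:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B_n$ for the closed unit ball of $\mathbb R^n$, and $Q\succeq0$ for a symmetric positive semi-definite matrix. Let $J=\{1,\dots,q\}$ and $\Delta_q=\{\lambda\in\mathbb R^q_+:\sum_j\lambda_j=1\}$. Given constraint functions $\bar g_1,\dots,\bar g_q$ and $x\in\mathbb R^n$, put
$$G(x):=\max_{j\in J}\bar g_j(x),\qquad \hat x:=(-x,1)\in\mathbb R^{n+1}.$$
Thus $\langle(w,r),\hat x\rangle=r-\langle w,x\rangle$, and the Cauchy–Schwarz inequality gives
$$\max\{a^Tx+b:(a,b)\in t\,\mathbb B_{n+1}\}=t\|\hat x\|\qquad(t\ge0).\tag{1}$$

## 2 An Upper Bound for Convex Polynomial Constraints

Let $\bar f:\mathbb R^n\to\mathbb R$ be convex, and let $\bar g_j$ and $\bar g_j^l$ ($j\in J$, $l=1,\dots,p$) be convex polynomials. Let $M\subset\mathbb R^p_+$ be compact and convex with $0_p\in M$. For $\bar\alpha,\alpha\in\mathbb R^q_+$, consider
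$$(RP_{\bar\alpha,\alpha})\qquad
\begin{aligned}\min_{x\in\mathbb R^n}\ &\bar f(x)\\
\text{s.t. }\ &\bar g_j(x)+\sum_{l=1}^p v^l\bar g_j^l(x)+a^Tx+b\le0\\
&\forall\,(v,(a,b))\in(\bar\alpha_j+\alpha_j)(M\times\mathbb B_{n+1}),\ j\in J.\end{aligned}$$

**Definition 2.1 (Radius of robust feasibility [7])** When $(RP_{\bar\alpha,0_q})$ is feasible, set
$$\rho(\bar g,\bar\alpha):=\sup\Big\{\min_{j\in J}\alpha_j:\ \alpha\in\mathbb R^q_+,\ (RP_{\bar\alpha,\alpha})\text{ is feasible}\Big\}.$$

By (1), the $j$th robust constraint is equivalent to
$$\bar g_j(x)+(\bar\alpha_j+\alpha_j)s_j(x)\le0,\qquad\text{where}\quad s_j(x):=\|\hat x\|+\max_{v\in M}\sum_{l=1}^pv^l\bar g_j^l(x)\ge1.\tag{2}$$

For a convex function $h:\mathbb R^n\to\mathbb R$, the conjugate $h^*(w)=\sup_x\{\langle w,x\rangle-h(x)\}$ has the nonempty epigraph
$$\operatorname{epi}h^*=\{z\in\mathbb R^{n+1}:-\langle z,\hat x\rangle\le h(x)\ \text{ for all }x\in\mathbb R^n\}.\tag{3}$$
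The bound in [7] involves the sets
$$E(\bar g):=\operatorname{conv}\bigcup_{j\in J}\operatorname{epi}\bar g_j^*,\qquad
Z_j:=\operatorname{cl}\operatorname{conv}\Big(\bigcup_{v\in M}\sum_{l=1}^pv^l\operatorname{epi}(\bar g_j^l)^*\Big)+\mathbb B_{n+1}.$$
Since $Z_j$ is convex and contains $\mathbb B_{n+1}$, its Minkowski functional $\phi_{Z_j}(z)=\inf\{t>0:z\in tZ_j\}$ is finite, convex and continuous.

**Lemma 2.1** *For all $z\in E(\bar g)$, $x\in\mathbb R^n$ and $j\in J$,*
$$-G(x)\le\langle z,\hat x\rangle\le\phi_{Z_j}(-z)\,s_j(x).$$

**Proof.** By (3), the linear function $-\langle\cdot,\hat x\rangle$ is at most $G(x)$ on each $\operatorname{epi}\bar g_j^*$, and hence on $E(\bar g)$. By (3), $M\subset\mathbb R^p_+$ and Cauchy–Schwarz, the same function is at most $s_j(x)$ on $Z_j$. So $-z\in tZ_j$ with $t>0$ implies $\langle z,\hat x\rangle\le t\,s_j(x)$. Take the infimum over such $t$. $\square$

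**Theorem 2.1 (Upper bound [7])** *If $(RP_{\bar\alpha,0_q})$ is feasible, then*
$$0\le\rho(\bar g,\bar\alpha)\le\min_{z\in E(\bar g)}\ \max_{j\in J}\phi_{Z_j}(-z)-\min_{j\in J}\bar\alpha_j.$$

**Proof.** The choice $\alpha=0_q$ gives the first inequality. Let $x$ be feasible for $(RP_{\bar\alpha,\alpha})$, let $z\in E(\bar g)$, and choose $k$ with $\bar g_k(x)=G(x)$. By (2) and Lemma 2.1,
$$\min_j\bar\alpha_j+\min_j\alpha_j\le\bar\alpha_k+\alpha_k\le\frac{-G(x)}{s_k(x)}\le\max_j\phi_{Z_j}(-z).$$
This proves the bound with an infimum over $z$.

To see that the infimum is attained, we use the following fact: for finitely many real-valued convex functions, the conjugate of their maximum has as its epigraph the convex hull of the epigraphs of their conjugates [15, Theorem 16.5]. Thus $E(\bar g)=\operatorname{epi}G^*$ is closed. Applying Lemma 2.1 at $n+1$ points $x$ whose vectors $\hat x$ form a basis shows that each sublevel set $\{z\in E(\bar g):\max_j\phi_{Z_j}(-z)\le c\}$ is bounded. These sets are therefore compact, and the minimum exists. $\square$

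## 3 The Exact Formula for SOS-Convex Polynomial Constraints

Let $\Sigma^2[x]$ be the convex cone of sums of squares of real polynomials in $x$. As in [7], a polynomial $h$ is *SOS-convex* when
$$h(x)-h(y)-\nabla h(y)^T(x-y)$$
is a sum of squares in $(x,y)$; see [1] for equivalent definitions. In particular, this expression belongs to $\Sigma^2[x]$ for each fixed $y$.

Let $\bar g_j$, $j\in J$, be SOS-convex and let $\alpha_0\ge0$. Affine uncertainty is the case $M=\{0_p\}$, $\bar\alpha=(\alpha_0,\dots,\alpha_0)$ of Definition 2.1, and we denote its radius by $\rho(\bar g,\alpha_0)$. For $t\ge0$, let
$$X_t:=\{x:\bar g_j(x)+a^Tx+b\le0\ \ \forall(a,b)\in t\,\mathbb B_{n+1},\ j\in J\}.$$
By (1), $x\in X_t$ if and only if $t\le-G(x)/\|\hat x\|$.

The standing assumption of [7] is $X_{\alpha_0}\neq\emptyset$. Lowering every $\alpha_j$ to $\min_j\alpha_j$ preserves feasibility, so under this assumption
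$$\alpha_0+\rho(\bar g,\alpha_0)=\sup\{t\ge\alpha_0:X_t\ne\emptyset\}=\sup_{x\in\mathbb R^n}\frac{-G(x)}{\|\hat x\|}.\tag{4}$$

We shall express the numerator in (4) through the set
$$C:=\Big\{(w,r)\in\mathbb R^{n+1}:\ r-\langle w,\cdot\rangle+\sum_{j\in J}\lambda_j\bar g_j\in\Sigma^2[x]\ \text{ for some }\lambda\in\Delta_q\Big\}.$$

**Lemma 3.1** *The set $C$ is nonempty, closed and convex, $C+(0_n,1)\subset C$, and*
$$\min_{z\in C}\langle z,\hat y\rangle=-G(y)\qquad\text{for every }y\in\mathbb R^n.\tag{5}$$

**Proof.** Let $z=(w,r)\in C$, with multiplier $\lambda$. A sum of squares is nonnegative at $y$, so
$$\langle z,\hat y\rangle\ge-\sum_j\lambda_j\bar g_j(y)\ge-G(y).$$
For equality, choose $j$ with $\bar g_j(y)=G(y)$, and take $w=\nabla\bar g_j(y)$ and $r=\langle w,y\rangle-\bar g_j(y)$. Then $\langle(w,r),\hat y\rangle=-G(y)$, and $(w,r)\in C$ because
$$r-\langle w,x\rangle+\bar g_j(x)=\bar g_j(x)-\bar g_j(y)-\nabla\bar g_j(y)^T(x-y)\in\Sigma^2[x].$$
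This proves (5) and $C\ne\emptyset$. The polynomial defining $C$ is linear in $(w,r,\lambda)$, and $\Sigma^2[x]$ is a convex cone containing $1$. Hence $C$ is convex and $C+(0_n,1)\subset C$.

Closedness is the usual Gram matrix argument. Fix $d\ge1$ with $2d\ge\deg\bar g_j$ for all $j$. Let the vector $m(x)$ list a basis of the polynomials of degree at most $d$ that is orthonormal in $L^2([0,1]^n)$. Leading forms of squares cannot cancel, so a polynomial $h$ of degree at most $2d$ is a sum of squares exactly when $h=m^TQm$ for some $Q\succeq0$. In that case $\operatorname{tr}Q=\int_{[0,1]^n}h$.

Now let $(w_k,r_k)\in C$ converge to $(w,r)$, and write
$$r_k-\langle w_k,\cdot\rangle+\sum_j\lambda^k_j\bar g_j=m^TQ_km,\qquad\lambda^k\in\Delta_q,\quad Q_k\succeq0.$$
The integrals of the left sides are bounded, so the matrices $Q_k\succeq0$ have bounded trace and are bounded. Passing to a convergent subsequence of $(\lambda^k,Q_k)$ gives $(w,r)\in C$. $\square$

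**Theorem 3.1 (Exact formula [7])** *Let $\bar g_j$, $j\in J$, be SOS-convex polynomials, let $\alpha_0\ge0$, and suppose that $X_{\alpha_0}\ne\emptyset$. Then $\rho(\bar g,\alpha_0)=\rho_0-\alpha_0$, where $\rho_0\ge0$ is given by*
$$\rho_0^2=\min_{(w,r)\in\mathbb R^{n+1},\ \lambda\in\Delta_q}\Big\{\|(w,r)\|^2:\ r-\langle w,\cdot\rangle+\sum_{j\in J}\lambda_j\bar g_j\in\Sigma^2[x]\Big\},\tag{6}$$
*and the minimum is attained.*

**Proof.** By Lemma 3.1, $C$ has a unique point $z^*=(w^*,r^*)$ of least norm. So the minimum in (6) is attained and $\rho_0=\|z^*\|$. For $z\in C$, the derivative of $\|z^*+\tau(z-z^*)\|^2$ at $\tau=0$ is nonnegative, that is,
$$\langle z,z^*\rangle\ge\rho_0^2\qquad(z\in C).\tag{7}$$
Taking $z=z^*+(0_n,1)$ shows that $r^*\ge0$.

Let $R$ denote the common value in (4). We must show that $R=\rho_0$. By (5) and Cauchy–Schwarz,
$$-G(x)\le\langle z^*,\hat x\rangle\le\rho_0\|\hat x\|\qquad(x\in\mathbb R^n).\tag{8}$$
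Hence $0\le\alpha_0\le R\le\rho_0$, and we may assume $\rho_0>0$.

Fix $x_0\in X_{\alpha_0}$, so that $G(x_0)\le0$. For $\varepsilon>0$, put
$$s:=r^*+\varepsilon>0,\qquad y:=\frac{\varepsilon x_0-w^*}{s},\qquad\text{so that}\qquad s\hat y=z^*+\varepsilon\hat x_0.$$
Using (5) at $y$, then (7) and (5) at $x_0$, we obtain
$$-sG(y)=\min_{z\in C}\langle z,\,z^*+\varepsilon\hat x_0\rangle\ge\rho_0^2-\varepsilon G(x_0)\ge\rho_0^2.$$
Division by $\|s\hat y\|$ gives
$$R\ge\frac{-G(y)}{\|\hat y\|}\ge\frac{\rho_0^2}{\|z^*+\varepsilon\hat x_0\|}.\tag{9}$$
The right side tends to $\rho_0$ as $\varepsilon\downarrow0$. Thus $R=\rho_0$. $\square$

The argument also identifies the robust feasible set at the critical radius.

**Corollary 3.1 (Feasibility at the radius)** *Under the hypotheses of Theorem 3.1, suppose that $\rho_0>0$, and let $(w^*,r^*)$ be optimal in (6). Then $X_{\rho_0}=\{-w^*/r^*\}$ if $r^*>0$, and $X_{\rho_0}=\emptyset$ if $r^*=0$.*

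**Proof.** If $r^*>0$, the derivation of (9) is valid with $\varepsilon=0$ and gives $-w^*/r^*\in X_{\rho_0}$. Conversely, if $x\in X_{\rho_0}$, equality holds throughout (8). Then $z^*$ is a positive multiple of $\hat x=(-x,1)$, so $r^*>0$ and $x=-w^*/r^*$. $\square$

Both cases occur, as the next two examples show. In each, $q=1$ and $\alpha_0=0$.

**Example 3.1** Take the SOS-convex polynomial $\bar g_1(x)=(x-1)^4-x-1$ on $\mathbb R$. Since $1+x+\bar g_1(x)$ is a square, $(-1,1)\in C$ and $\rho_0\le\sqrt2$. The quotient in (4) equals $\sqrt2$ at $x=1$. Therefore $\rho(\bar g,0)=\sqrt2$, $z^*=(-1,1)$ and $X_{\sqrt2}=\{1\}$.

**Example 3.2** Take $\bar g_1(x)=x_1^2-x_2$ on $\mathbb R^2$. Here $C=\{(w_1,-1,r):r\ge w_1^2/4\}$, so $z^*=(0,-1,0)$. Thus $\rho(\bar g,0)=1$ but $X_1=\emptyset$. With $x_0=0_2$, the proof produces the points $y=(0,1/\varepsilon)$, which lie in $X_t$ for $t=(1+\varepsilon^2)^{-1/2}$.

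**Remark 3.1 (General convex and linear constraints)** The proof of Theorem 3.1 uses only (4) and the properties listed in Lemma 3.1. For arbitrary convex functions $\bar g_j:\mathbb R^n\to\mathbb R$, the set $\operatorname{epi}G^*=E(\bar g)$ has these properties by (3), with equality in (5) supplied by a subgradient of $G$ at $y$. So, under affine ball uncertainty and with $X_{\alpha_0}\ne\emptyset$, the same proof gives
$$\rho(\bar g,\alpha_0)=\min\{\|z\|:z\in E(\bar g)\}-\alpha_0.$$
This is the distance formula obtained along the way in [7], and it contains the linear formula of [8].

**Future work:** The nearest-point argument relies on all constraints sharing the Euclidean denominator $\|\hat x\|$ in (4). Under non-affine uncertainty, that denominator is replaced by the functions $s_j$ in (2), and only the upper bound is proved here. One may ask for an equally direct construction of extremal robust feasible points in that setting.
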